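# The Square-Root Law of Supervised Thinning

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised kernel thinning runs kernel ridge regression (KRR) on an unweighted subset of the training data. For finite-rank kernels, about $\sqrt n$ of $n$ points retain the full-data rate. For infinite-dimensional kernels, the known guarantee is no better than that of random subsampling. We determine what subset selection can achieve. Over a standard class of problems with minimax rate $n^{-1/(1+\alpha)}$, which includes Matérn kernels, we select $m$ points in polynomial time so that ordinary KRR on them has mean squared error $O(\min(n,m^2)^{-1/(1+\alpha)})$. A matching lower bound shows that the optimal coreset size over this class is $\Theta(\sqrt n)$ for every $\alpha\in(0,1)$. We then show that the square root is also a computational barrier. For a linear kernel on $\mathbb R^d$ with truncated Gaussian covariates and binary labels, some $O(d)$ points attain the full-data rate. Yet, if worst-case lattice problems are hard, no polynomial-time method attains error $m^{-2-\varepsilon}$ with $m$ points. A gap of this kind occurs at every $\alpha$.

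## 1 Introduction

A coreset for supervised learning is a small part of the training set on which an unchanged learning algorithm does about as well as on the whole. The basic question is how many random examples $m$ selected examples are worth.

For integration with smooth kernels, kernel thinning [2, 3] shows that they are worth about $m^2$. Gong, Choi and Dwivedi [1] brought this to regression. For KRR with a finite-rank kernel they obtain a mean squared error (MSE) of order $\log m/\min(n,m^2)$. For infinite-dimensional kernels their bound is of order $1/m$ at best, and they leave a sharper rate open. Nyström methods [4] attain optimal rates with few centers, but they fit real coefficients to all the labels and so do not produce a smaller training set.

One may also ask whether $m^2$ is the limit. Sorscher et al. [5] argue that data pruning can beat power laws altogether. Hanneke et al. [6] and Ma et al. [7] prove that very small good subsets exist in several problems. Inane et al. [8] construct classification problems where good subsets cannot be identified statistically, and observe that exact gradient matching is NP-hard in the worst case. These results do not say whether computation limits selection for a standard estimator on i.i.d. data.

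**Our contributions.** We answer both questions for KRR, over problems with capacity exponent $\alpha\in(0,1)$.

- Thm. 1 attains the minimax rate with $\sqrt n$ unweighted points, in polynomial time and with no logarithmic loss. It covers Gaussian noise and binary labels.
- Thm. 2 shows that no selection rule does better over the class.
- Thms. 3 and 4 exhibit problems where far smaller coresets exist, but finding them is as hard as worst-case lattice problems. We know of no earlier gap of this kind for data selection.

For $m\le\sqrt n$ the rates compare as follows.

| Selection of $m$ points | MSE |
|---|---|
| Random subsampling | $m^{-1/(1+\alpha)}$ |
| Bound of [1] for Matérn kernels | $m^{-(1-\alpha)}\log m$ |
| Upper bound (Thm. 1) | $m^{-2/(1+\alpha)}$ |
| Lower bound over the class (Thm. 2) | $m^{-2/(1+\alpha)}$ |

Our hardness results build on Vafa and Vaikuntanathan [9] and Bogdanov et al. [10], who proved that balancing Gaussian vectors with integer coefficients is lattice-hard. We extend their argument to the unequal real coefficients that residuals produce, and show that every accurate coreset must solve such a balancing problem, whatever regularization it uses.

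## 2 Problem setup

We observe $n$ i.i.d. pairs $(x_i,y_i)$ with $x_i\sim\mathbb P$ and
$$y_i=f^\star(x_i)+v_i,\qquad \mathbb E[v_i\mid x_i]=0 .$$
Let $k$ be a measurable kernel with $\sup_x k(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H$. We assume $\|f^\star\|_k\le1$. The MSE of an estimate $f$ is $\|f-f^\star\|_2^2$, taken in $L^2(\mathbb P)$. By *binary labels* we mean $y\in\{\pm1\}$ with conditional mean $f^\star(x)$.

Write $k_x=k(x,\cdot)$, $k_i=k_{x_i}$ and $\Sigma=\mathbb E[k_x\otimes k_x]$, so that $\|f\|_2=\|\Sigma^{1/2}f\|_k$. We abbreviate $\Sigma+t\,\mathrm{Id}$ to $\Sigma_t$, and likewise for its empirical versions.

**Thinned KRR estimator.** For $S\subset[n]$ and $\Lambda\ge0$, let
$$\widehat f_{S,\Lambda}=\operatorname*{argmin}_{f\in\mathcal H}\ \sum_{i\in S}(y_i-f(x_i))^2+\Lambda\|f\|_k^2 ,\tag{1}$$
taking the minimizer of least norm if $\Lambda=0$. This is the thinned estimator of [1] with $\lambda'=\Lambda/|S|$.

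**Selectors.** A *selector with budget $m$* is a randomized algorithm that reads the data and returns $(S,\Lambda)$ with $|S|\le m$. Its MSE is that of (1). It may not reweight, repeat or relabel points. Running time counts real arithmetic operations and kernel evaluations.

## 3 Thinning with a tilted selection

### 3.1 Bias and rounding error

The following informal calculation motivates the algorithm. At regularization $\lambda=\Lambda/m$, KRR has about $D=\lambda^{-\alpha}$ effective parameters. Rounding fractional weights to a subset costs about $D^2/m^2$ in MSE. A coreset that imitates the data distribution also pays the usual squared bias $\lambda$. The best tradeoff between these terms is $m^{-2/(1+2\alpha)}$.

To do better, we regularize much more heavily and favor points whose labels push against the resulting shrinkage. This reduces the squared bias to $\lambda^2$, and the tradeoff becomes $m^{-2/(1+\alpha)}$. Offsetting regularization with exaggerated synthetic labels is familiar from machine teaching [11]. Here the exaggeration has to come from noise already in the sample.

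### 3.2 Background on balanced rounding

We use a polynomial-time routine $\mathrm{Round}(p,(a_i))$, described in App. A. Given probabilities $p_i$ and vectors $a_i$, it returns a random set $S$ with $\Pr(i\in S)=p_i$. In each unit direction, $\sum_{i\in S}a_i-\sum_i p_ia_i$ has variance $O(\max_i\|a_i\|^2)$, however many vectors there are.

### 3.3 Tilted thinning

For a small constant $c_0$, set
$$N=\lfloor\min(n/2,\,c_0m^2)\rfloor,\qquad M=\sqrt N,\qquad \rho=N^{-1/(1+\alpha)},\qquad \lambda=\sqrt\rho ,$$
and let $\widehat\Sigma=\frac1N\sum_{i\le N}k_i\otimes k_i$.

1. **Pilot.** Let $\widetilde f$ be the estimator (1) on examples $N+1,\dots,2N$ with $\Lambda=N\rho$.
2. **Target.** Put $g=\widehat\Sigma\,\widehat\Sigma_\rho^{-1}\widetilde f$. For $i\le N$ let $r_i=y_i-g(x_i)$ and $u_i=\widehat\Sigma_\lambda^{-1/2}k_i$. Let $I=\{i\le N:|r_i|\le2/b\}$, with $b$ from Assum. 2 below.
3. **Tilt.** Over $p\in[1/M,1]^I$, minimize to within $\rho$ the convex quadratic
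$$\Phi(p)=\|e_0(p)\|_k^2+\frac\rho M\sum_{i\in I}p_i,\qquad e_0(p)=\frac1M\sum_{i\in I}p_ir_iu_i-\lambda\widehat\Sigma_\lambda^{-1/2}g .$$
Round each $p_i$ up to a multiple of $2^{-L}$, where $L=\lceil\log_2N\rceil$.
4. **Round.** Return $S=\mathrm{Round}(p,(r_iu_i)_{i\in I})$ and $\Lambda=M\lambda$.

If $|S|>m$, or if $N$ is below a fixed constant, return the empty set instead. All steps take place in the span of $k_1,\dots,k_{2N}$ and run in polynomial time from the kernel matrix.

## 4 Main results

Our first assumption is a form of the sup-norm condition of Steinwart, Hush and Scovel [12].

**Assumption 1 (Capacity).** For some $\alpha\in(0,1)$ and $A\ge1$,
$$\sup_x\,\langle k_x,\Sigma_t^{-1}k_x\rangle\le At^{-\alpha}\qquad\text{for all }t\in(0,1].$$

Equivalently, $\|f\|_\infty^2\le At^{-\alpha}(\|f\|_2^2+t\|f\|_k^2)$ for all $f\in\mathcal H$. Suppose $\mathbb P$ has a density bounded below on a bounded Lipschitz domain in $\mathbb R^d$. Then the Gagliardo–Nirenberg inequality gives Assum. 1 with $\alpha=d/(2s)$ for the Matérn kernel of Sobolev order $s>d/2$, and with every $\alpha\in(0,1)$ for the Gaussian kernel.

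**Assumption 2 (Two-sided noise).** For some $b\in(0,1)$ and every $x$, we have $\mathbb E[v^2\mid x]\le b^{-2}$, and each of the events $b\le v\le1/b$ and $b\le-v\le1/b$ has conditional probability at least $b$.

Gaussian noise satisfies this for some $b$. Binary labels with $|f^\star|\le1/2$ satisfy it with $b=1/4$.

### 4.1 The optimal rate

**Theorem 1 (Tilted thinning).** Suppose Assums. 1 and 2 hold, and fix $\delta\in(0,1)$. There are constants $c_0,C$ depending only on $(\alpha,A,b,\delta)$ such that, for all $n$ and $m$, tilted thinning returns at most $m$ points and satisfies
$$\|\widehat f_{S,\Lambda}-f^\star\|_2^2\le C\,\min(n,m^2)^{-1/(1+\alpha)}$$
with probability at least $1-\delta$.

The proof is in App. B. At the budget $m=\sqrt n$ of [1], this gives the minimax rate $n^{-2s/(2s+d)}$ for Matérn kernels. For the Gaussian kernel it gives $n^{-1+\varepsilon}$, where [1] obtains $n^{-1/2}$ up to logarithms.

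The term $n^{-1/(1+\alpha)}$ is the classical minimax rate, which no estimator improves over the class [12, 13]. The dependence on $m$ is also optimal.

**Theorem 2 (Lower bound for all selectors).** For every $\alpha\in(0,1)$ and $m\ge1$ there is a problem with binary labels, satisfying Assums. 1 and 2 with $A=2$ and $b=1/4$, such that
$$\|\widehat f_{S,\Lambda}-f^\star\|_2^2\ge\tfrac18(40m)^{-2/(1+\alpha)}$$
for every sample, every $S$ with $|S|\le m$, and every $\Lambda\ge0$.

The proof is in App. C.

**Remark 1.** Heavy regularization is necessary. If $\Lambda/m$ is kept at the usual scale $O(n^{-1/(1+\alpha)})$, attaining the minimax rate over the class requires $m\gtrsim n^{(1+2\alpha)/(2+2\alpha)}$. This is also proved in App. C.

### 4.2 A statistical–computational gap

Thm. 2 uses discrete covariates. With continuous covariates, much smaller coresets can exist. We show that they can nevertheless be out of reach.

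In *continuous learning with errors* (CLWE) in dimension $\ell$, a secret unit vector $w$ is drawn uniformly. Each sample is a pair $(\xi,\omega)$ with $\xi\sim\mathcal N(0,I_\ell)$ and
$$\omega=\gamma\langle w,\xi\rangle+\mathcal N(0,\beta^2)\pmod 1 .$$
In a *null* sample, $\omega$ is instead uniform on $[0,1)$ and independent of $\xi$.

**Assumption 3 (Lattice hardness).** For every constant $c$ there are $\gamma(\ell)\le\ell$ and $\beta(\ell)\le\ell^{-c}$ such that no polynomial-time algorithm distinguishes CLWE samples from null samples with constant advantage for all large $\ell$.

Bruna et al. [14] show the following for $\gamma\ge\sqrt\ell$ and polynomially bounded $\gamma/\beta$. Such a distinguisher yields a polynomial-time quantum algorithm that approximates GapSVP and SIVP within polynomial factors on every lattice. Gupte et al. [15] give a classical reduction from standard LWE.

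Let $\mathbb G_d$ be $\mathcal N(0,I_d)$ conditioned on $\|z\|\le2\sqrt d$.

**Theorem 3 (Gap for the linear kernel).** Fix $a\ge3$ and $\varepsilon,\delta>0$. Let $\mathbb P=\mathbb G_d$ and $k(z,z')=\langle z,z'\rangle/(16d)$, with binary labels. Let $n=\lceil d^a\rceil$ and $1200d\le m\le n$.

(a) For every $f^\star$ with $\|f^\star\|_k\le1$, with probability tending to one as $d\to\infty$, some $S$ with $|S|\le1200d$ satisfies $\|\widehat f_{S,0}-f^\star\|_2^2\le1/n$.

(b) Let $f^\star(z)=z_1/(4\sqrt d)$. Under Assum. 3, no polynomial-time selector with budget $m$ attains MSE at most $m^{-2-\varepsilon}$ with probability $\delta$ for all large $d$.

Thus the full-data error $O(d/n)$ is attainable with $O(d)$ points, but requires $(n/d)^{1/2-\varepsilon}$ points in polynomial time. The hardness holds even if the selector knows $f^\star$. Exhaustive search does not need $f^\star$: by the triangle inequality, it can take the small subset whose fit is closest to the full-data fit.

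The next result places the computational threshold at the budget of Thm. 1, for every $\alpha$.

**Theorem 4 (Gap at every capacity).** Fix $\alpha\in(0,1)$, $\varepsilon\in(0,\alpha/2]$ and $\delta>0$. For every large $n$ there is an explicit pair $(k,\mathbb P)$, satisfying Assum. 1 with $A=16$ and having $\sup_xk(x,x)\le1/4$, for which the following hold with binary labels.

(a) For every $f^\star$ with $\|f^\star\|_k\le1$, with probability tending to one, some $S$ of size $O(n^{\alpha/(2+2\alpha)})$ satisfies $\|\widehat f_{S,0}-f^\star\|_2^2\le1/n$.

(b) Under Assum. 3, for an explicit such $f^\star$, no polynomial-time selector with budget $n^{1/2-\varepsilon}$ attains MSE at most $n^{-1/(1+\alpha)}\log n$ with probability $\delta$ for all large $n$.

Both theorems are proved in App. D. On the problems of Thm. 4, fewer than $n^{1/4}$ points suffice for the rate $n^{-1/(1+\alpha)}$. Efficient selectors reach it with $\sqrt n$ points and cannot with $n^{1/2-\varepsilon}$.

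## 5 Conclusions

Over the capacity classes studied here, $m$ selected examples are worth $\Theta(m^2)$ random ones to KRR. The quadratic compression sought in [1] is therefore attainable for infinite-dimensional kernels and is optimal. It can remain the limit for efficient methods even when much smaller coresets exist.

Two limitations remain. First, tilted thinning fits a pilot estimator, so it reduces storage, prediction and retraining costs but not the cost of the first fit. Whether a near-linear-time selector can match Thm. 1 is left open. Second, our lower bounds concern particular kernels and use binary labels, whose residuals stay away from zero. They do not rule out smaller coresets for other kernels or for Gaussian noise.

## References

1. A. Gong, K. Choi, R. Dwivedi. Supervised kernel thinning. *NeurIPS*, 2024.
2. R. Dwivedi, L. Mackey. Kernel thinning. *JMLR*, 2024.
3. A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi, L. Mackey. Low-rank thinning. *ICML*, 2025.
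4. A. Rudi, R. Camoriano, L. Rosasco. Less is more: Nyström computational regularization. *NeurIPS*, 2015.
5. B. Sorscher, R. Geirhos, S. Shekhar, S. Ganguli, A. Morcos. Beyond neural scaling laws: beating power law scaling via data pruning. *NeurIPS*, 2022.
6. S. Hanneke, S. Moran, A. Shlimovich, A. Yehudayoff. Data selection for ERMs. *COLT*, 2025.
7. Y. Ma, R. Nowak, P. Rigollet, X. Zhang, X. Zhu. Teacher improves learning by selecting a training subset. *AISTATS*, 2018.
8. A. M. Inane, M. Haghifam, G. K. Dziugaite, I. Mitliagkas. Towards faithful data selection: statistical limits and scalable algorithms. arXiv:2610.30442.
9. N. Vafa, V. Vaikuntanathan. Symmetric perceptrons, number partitioning and lattices. arXiv:2501.16517.
10. A. Bogdanov, A. Rosen, N. Vafa, V. Vaikuntanathan. Adaptive robustness of hypergrid Johnson–Lindenstrauss. arXiv:2504.09331.
11. J. Liu, X. Zhu. The teaching dimension of linear learners. *JMLR*, 2016.
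12. I. Steinwart, D. Hush, C. Scovel. Optimal rates for regularized least squares regression. *COLT*, 2009.
13. A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 2007.
14. J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. *STOC*, 2021.
15. A. Gupte, N. Vafa, V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. *FOCS*, 2022.
16. N. Bansal, D. Dadush, S. Garg, S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. *Theory of Computing*, 2019.
17. L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 1986.
18. C. Harshaw, F. Sävje, D. Spielman, P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *JASA*, 2024.
19. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
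20. J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
21. G. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms*, 1998.
22. L. Becchetti et al. On the multidimensional random subset sum problem. Preprint, 2022.

## A Background on Round

The routine combines bit-by-bit rounding [17] with the Gram–Schmidt walk [16], which was used for thinning in [3]. Appending coordinate vectors to the input follows [18]. We use three published facts.

- **Gram–Schmidt walk [16].** Given vectors $a_i$ of norm at most one, a polynomial-time algorithm returns signs $\chi_i$ with $\mathbb E\exp\langle\phi,\sum_i\chi_ia_i\rangle\le\exp(20\|\phi\|^2)$ for all $\phi$.
- **Talagrand's comparison inequality [19, Sec. 8.6].** If $\mathbb E e^{\langle c,\chi\rangle}\le e^{K^2\|c\|^2}$ for all $c$, then $\mathbb E\sup_{c\in\mathcal T}\langle c,\chi\rangle\le CK\,\mathbb E\sup_{c\in\mathcal T}\langle c,G\rangle$ for every bounded set $\mathcal T$. Here $G$ is standard Gaussian and $C$ is absolute.
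- **Gaussian matrix series [20, Ch. 4].** Symmetric matrices $H_i$ of order at most $N$ satisfy $\mathbb E\|\sum_iG_iH_i\|\le\sqrt{2\log(2N)}\,\|\sum_iH_i^2\|^{1/2}$.

Let $p\in[0,1]^I$, with $|I|\le N$, have entries that are multiples of $2^{-L}$. Let $\kappa=\max_i\|a_i\|$, reading $a_i/\kappa$ as zero if $\kappa=0$. Start from $p^{(L)}=p$. For $j=L,\dots,1$:

1. Let $O_j$ be the set of $i$ for which $2^jp_i^{(j)}$ is odd.
2. Run the walk on the vectors $(\mathbf e_i,a_i/\kappa)/\sqrt2$, $i\in O_j$, to obtain signs $\chi_i$.
3. Put $p_i^{(j-1)}=p_i^{(j)}+2^{-j}\chi_i$ for $i\in O_j$, leaving the other entries unchanged.

The entries of $p^{(j)}$ are multiples of $2^{-j}$ in $[0,1]$. Hence $p^{(0)}$ is the indicator of a set $S$, which is the output.

**Lemma 1 (Guarantees for Round).** The variables $\psi_i=\mathbf 1\{i\in S\}-p_i$ have mean zero and satisfy the following.

(a) For every $\phi$,
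$$\mathbb E\Big(\sum_i\psi_i\langle a_i,\phi\rangle\Big)^2\le80\min\Big\{\kappa^2\|\phi\|^2,\ \sum_ip_i\langle a_i,\phi\rangle^2\Big\}.$$

(b) Let $q_i$ be fixed vectors with $\sum_ip_i\,q_i\otimes q_i\preceq\mathrm{Id}$, and let $\eta=\max_i\|q_i\|\sqrt{\log(2N)}$. If $\eta$ is below an absolute constant, then $\mathbb E\|\sum_i\psi_i\,q_i\otimes q_i\|\le C\eta$ for an absolute $C$.

*Proof.* Condition on the stages before stage $j$. The walk's guarantee gives $\mathbb Ee^{\langle c,\chi\rangle}\le e^{40\|c\|^2}$, so the signs are centered and $(p^{(j)})$ is a martingale. Testing against each of the two components of the input vectors also gives
$$\mathbb E\Big(\sum_{i\in O_j}\chi_i\langle a_i,\phi\rangle\Big)^2\le80\min\Big\{\kappa^2\|\phi\|^2,\ \sum_{i\in O_j}\langle a_i,\phi\rangle^2\Big\}.$$
Now $\mathbf 1\{i\in O_j\}\le2^jp_i^{(j)}$ and $\mathbb Ep_i^{(j)}=p_i$. Multiplying by $4^{-j}$ and summing the orthogonal martingale increments proves (a).

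For (b), let $X_j=\sum_ip_i^{(j)}q_i\otimes q_i$. Then $\sum_{i\in O_j}q_i\otimes q_i\preceq2^jX_j$. Apply the comparison inequality and the Gaussian series bound on the span of the $q_i$ to get
$$\mathbb E\big[\|X_{j-1}-X_j\|\ \big|\ \text{earlier stages}\big]\le C'2^{-j/2}\eta\,\|X_j\|^{1/2}.$$
If $\mathbb E\|X_{j'}\|\le4$ for all $j'\ge j$, Jensen's inequality gives $\mathbb E\|X_{j-1}-X_L\|\le5C'\eta$. Since $\|X_L\|\le1$, this implies $\mathbb E\|X_{j-1}\|\le4$ for small $\eta$. Downward induction on $j$ completes the proof. ∎

## B Proof of Thm. 1: Tilted thinning

Constants depend only on $(\alpha,A,b,\delta)$, and not on $c_0$ until it is chosen. If $N$ is bounded then so is $\min(n,m^2)$, and the empty set has MSE at most one. We may therefore take $N$ large. Put $D=\lambda^{-\alpha}$ and note that
$$1/N=\rho^{1+\alpha},\qquad D^2=\rho^{-\alpha},\qquad D/M=\lambda .$$
We apply Markov's inequality nine times, each with failure probability $\delta/10$, and work on the intersection of the resulting events.

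We claim that for all $t\ge\rho$,
$$\tfrac12\Sigma_t\preceq\widehat\Sigma_t\preceq\tfrac32\Sigma_t,\qquad \frac1N\sum_{i\le N}\mathbf 1\{|v_i|\le1/b\}\,k_i\otimes k_i+\lambda\,\mathrm{Id}\succeq\tfrac b2\Sigma_\lambda ,\tag{2}$$
and that
$$\|g-f^\star\|_2^2\le C\rho,\qquad\|g-f^\star\|_\infty\le b/2,\qquad\|\widetilde f\|_k\le C,\tag{3}$$
$$\Phi(p)\le C\rho\quad\text{for the output $p$ of step 3.}\tag{4}$$
These claims are proved below. Given them, condition on the data, so that only the rounding is random.

By (4), $\mathbb E|S|=\sum_ip_i\le CM$. Thus $|S|\le CM\le m$ once $c_0$ is small enough. By (3), it remains to show that $\widehat f=\widehat f_{S,M\lambda}$ satisfies $\|\widehat f-g\|_2^2\le C\rho$.

**Step I: Decomposing the error.** Define
$$T=\frac1M\sum_{i\in I}p_i\,k_i\otimes k_i+\lambda\,\mathrm{Id},\qquad T_S=\frac1M\sum_{i\in S}k_i\otimes k_i+\lambda\,\mathrm{Id},\qquad e=\frac1M\sum_{i\in I}\psi_ir_iu_i .$$
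The normal equations of (1) give
$$T_S(\widehat f-g)=\frac1M\sum_{i\in S}r_ik_i-\lambda g=\widehat\Sigma_\lambda^{1/2}(e+e_0),\qquad e_0=e_0(p).$$
By (3), $I$ contains every $i\le N$ with $|v_i|\le1/b$. Since $p_i\ge1/M$, (2) gives $T\succeq\frac b2\Sigma_\lambda$. Therefore $W=\Sigma^{1/2}T^{-1/2}$ and $V=T^{-1/2}\widehat\Sigma_\lambda^{1/2}$ satisfy
$$\|W\|,\|V\|\le C,\qquad\|W\|_{\mathrm{HS}}^2\le C\operatorname{tr}(\Sigma\Sigma_\lambda^{-1})\le CD .$$

Let $F=T^{-1/2}(T_S-T)T^{-1/2}$. Apply Lem. 1(b) with $q_i=(MT)^{-1/2}k_i$, for which $\|q_i\|_k^2\le CD/M=C\lambda$. It yields $\|F\|^2\le C\lambda\log N$, and in particular $\|F\|\le1/2$. Hence
$$\|\widehat f-g\|_2=\|W(\mathrm{Id}+F)^{-1}V(e+e_0)\|_k\le\|WVe\|_k+C\|F\|\,\|e\|_k+C\|e_0\|_k .\tag{5}$$
The last term is at most $C\sqrt\rho$ by (4).

**Step II: The first-order term.** For $i\in I$ we have $\|r_iu_i\|_k^2\le CD$, by Assum. 1 and (2). The operators $W$ and $V$ do not depend on the rounding. Summing the first bound of Lem. 1(a) over an orthonormal basis gives
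$$\mathbb E\|WVe\|_k^2\le\frac{CD}{M^2}\|WV\|_{\mathrm{HS}}^2\le\frac{CD^2}{M^2}=C\rho .$$

**Step III: The second-order term.** Let $\Pi$ project onto the eigenvectors of $\widehat\Sigma$ with eigenvalue above $\rho$. Since $\langle k_i,\widehat\Sigma_\rho^{-1}k_i\rangle\le2AD^2$,
$$\operatorname{rank}\Pi\le2\operatorname{tr}(\widehat\Sigma\,\widehat\Sigma_\rho^{-1})\le4AD^2,\qquad\|(\mathrm{Id}-\Pi)u_i\|_k^2\le\frac{2\rho}\lambda\langle k_i,\widehat\Sigma_\rho^{-1}k_i\rangle\le4A\lambda D^2 .$$
Use the first bound of Lem. 1(a) on the range of $\Pi$ and the second on its complement:
$$\mathbb E\|e\|_k^2\le\frac{CD^3}{M^2}+\frac{C\lambda D^2}{M}\le C\lambda^{2-\alpha}.$$
Thus $\|F\|^2\|e\|_k^2\le C\lambda^{3-\alpha}\log N\le C\rho$, because $\alpha<1$. All three terms in (5) are at most $C\sqrt\rho$, which proves the theorem. ∎

### B.1 Proof of claim (2)

For any indicator $J_i$ that is a function of $(x_i,y_i)$, independence and Assum. 1 give
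$$\mathbb E\Big\|\Sigma_\rho^{-1/2}\Big(\frac1N\sum_{i\le N}J_i\,k_i\otimes k_i-\mathbb E[J_1\,k_1\otimes k_1]\Big)\Sigma_\rho^{-1/2}\Big\|_{\mathrm{HS}}^2\le\frac{A^2\rho^{-2\alpha}}N=A^2\rho^{1-\alpha}.$$
This tends to zero, so the norm is at most $b/2$ with the required probability. Taking $J_i=1$ proves the first part of (2). The same argument applies to the covariance $\widetilde\Sigma$ of the pilot sample. Taking $J_i=\mathbf 1\{|v_i|\le1/b\}$, for which $\mathbb E[J_1\,k_1\otimes k_1]\succeq b\Sigma$, proves the second part. ∎

### B.2 Proof of claim (3)

Write $\|f\|_\rho=\|\Sigma_\rho^{1/2}f\|_k$, and let $\zeta=\frac1N\sum_{i=N+1}^{2N}v_ik_i$. Then
$$\widetilde f-f^\star=\widetilde\Sigma_\rho^{-1}(\zeta-\rho f^\star),\qquad\mathbb E\|\Sigma_\rho^{-1/2}\zeta\|_k^2\le\frac{A\rho^{-\alpha}}{b^2N}=C\rho .$$
Since $\widetilde\Sigma_\rho\succeq\frac12\Sigma_\rho$, we get
$$\|\widetilde f-f^\star\|_\rho\le2\|\Sigma_\rho^{-1/2}\zeta\|_k+2\sqrt\rho\le C\sqrt\rho .$$
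In particular $\|\widetilde f\|_k\le C$. Next, $g-\widetilde f=-\rho\widehat\Sigma_\rho^{-1}\widetilde f$, so (2) gives $\|g-\widetilde f\|_\rho^2\le2\rho\|\widetilde f\|_k^2$. Hence $\|g-f^\star\|_\rho^2\le C\rho$. By Assum. 1, $\|g-f^\star\|_\infty^2\le C\rho^{1-\alpha}$, which tends to zero. ∎

### B.3 Proof of claim (4)

We exhibit a feasible point with small objective. Condition on the pilot sample and on $x_1,\dots,x_N$. These determine (3) and the first part of (2).

Let $h=\lambda\widehat\Sigma_\rho^{-1}\widetilde f$, so that $\lambda g=\frac1N\sum_{i\le N}h(x_i)k_i$. Because $\lambda^2=\rho$,
$$\frac1N\sum_{i\le N}h(x_i)^2=\rho\,\langle\widetilde f,\widehat\Sigma\,\widehat\Sigma_\rho^{-2}\widetilde f\rangle\le C,\qquad|h(x_i)|\le\|\widehat\Sigma_\rho^{-1/2}k_i\|_k\|\widetilde f\|_k\le CD .\tag{6}$$
Put $\Delta_i=h(x_i)-\mathbb E[r_i\mathbf 1\{i\in I\}]$. Let $E_i$ be the event that $\operatorname{sign}(\Delta_i)\,r_i\in[b/2,2/b]$, with $\operatorname{sign}0=1$. By Assum. 2 and (3), $\Pr(E_i)\ge b$. Define
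$$w_i=\mathbf 1\{i\in I\}+\frac{|\Delta_i|\,\mathbf 1_{E_i}}{\mathbb E[|r_i|\mathbf 1_{E_i}]} .$$
Then $\mathbb E[w_ir_i]=h(x_i)$. Also $w_i=0$ outside $I$, and $1\le w_i\le C(1+|h(x_i)|)$ on $I$.

Since $D/M\to0$, (6) shows that $p_i^\circ=w_i/M$ is feasible and that $\sum_ip_i^\circ\le CM$. Moreover
$$e_0(p^\circ)=\frac1N\sum_{i\le N}(w_ir_i-h(x_i))\,u_i$$
is a sum of independent centered terms. By (6), $\mathbb E\|e_0(p^\circ)\|_k^2\le CD/N\le C\rho$. Hence $\Phi(p^\circ)\le C\rho$.

Finally, rounding up to multiples of $2^{-L}$ increases $\sum_ip_i$ by at most one. It moves $e_0$ by at most $C\sqrt D/M\le C\sqrt\rho$. ∎

## C Proof of Thm. 2: Lower bound for all selectors

Consider a diagonal kernel on a finite set, and let $\mu_x=\mathbb P(x)k(x,x)$. Then
$$\langle k_x,\Sigma_t^{-1}k_x\rangle=\frac1{\mathbb P(x)}\cdot\frac{\mu_x}{\mu_x+t}\le\frac{(\mu_x/t)^\alpha}{\mathbb P(x)},\qquad\widehat f_{S,\Lambda}(x)=\frac{s_x}{m_x+\Lambda/k(x,x)} .\tag{7}$$
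Here $m_x$ is the number of selected examples at $x$, and the integer $s_x$ is the sum of their labels. We read $0/0$ as zero.

Let $\tau=(40m)^{-1/(1+\alpha)}<1/6$ and $B=\lfloor\tau^{-\alpha}\rfloor$, so that $B\ge\tau^{-\alpha}/2=20m\tau$. On $\{0,\dots,B\}$ set $f^\star\equiv\tau$ and
$$\mathbb P(0)=\tfrac12,\quad k(0,0)=4\tau^2,\qquad\mathbb P(j)=\tfrac1{2B},\quad k(j,j)=\tau B\quad(j\ge1).$$
Then $k\le1$ and $\|f^\star\|_k^2=\frac14+\tau\le1$, and (7) gives Assum. 1 with $A=2$.

*Case I: $\Lambda\ge8m\tau$.* Here $|\widehat f(0)|\le4\tau^2m/\Lambda\le\tau/2$. The MSE is at least $\tau^2/8$.

*Case II: $\Lambda<8m\tau$.* At least half of the points $j\ge1$ have $m_j\le2m/B$. For these, the denominator in (7) is at most $10m/B$. As $s_j$ is an integer, either $\widehat f(j)\le0$ or $\widehat f(j)\ge B/(10m)\ge2\tau$. The MSE is at least $\tau^2/4$. ∎

**Proof of Remark 1.** For $\tau\le1/2$, take $B=\lfloor\tau^{-2\alpha}\rfloor$ equally likely points, with $k(j,j)=\tau^2B$ and $f^\star\equiv\tau$. Then $\|f^\star\|_k=1$ and Assum. 1 holds with $A=1$. If $\Lambda\le Km\tau^2$, at least half the denominators in (7) are at most $(2+K)m/B$. As in Case II, the MSE is at least $\tau^2/2$ whenever $m\le\tau^{-1-2\alpha}/(8+4K)$. Now take $\tau^2$ to be a large multiple of $n^{-1/(1+\alpha)}$. ∎

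## D Proof of Thms. 3 and 4: The computational gap

Both proofs use the following *basic model*. Draw $z\sim\mathbb G_d$ and a binary label with mean $\langle\theta^\star,z\rangle$, where $\|\theta^\star\|\le1/(4\sqrt d)$. By rotation we may take $\theta^\star=s\mathbf e_1$ with $s\ge0$. Put $r=y-sz_1$, so that $|r|\in[\frac12,\frac32]$. Let $z^\perp$ denote the last $d-1$ coordinates of $z$. For large $d$, the covariance of $\mathbb G_d$ is $\varsigma I_d$ with $\varsigma\in[\frac12,1]$.

In the *Gaussian version* of this model, $z\sim\mathcal N(0,I_d)$, and $sz_1$ is clipped to $[-\frac12,\frac12]$ in the definitions of $y$ and $r$. There $z^\perp$ is standard Gaussian and independent of $(z_1,y,r)$. Conditioning on $\|z\|\le2\sqrt d$, which fails with probability at most $e^{-d/2}$, recovers the basic model. For polynomially many examples, the two versions are therefore at total variation distance $o(1)$.

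We use three lemmas, proved in Apps. D.1–D.3.

**Lemma 2 (Small subsets exist).** Draw $N$ examples from the basic model, where $d^{5/2}\le N\le d^{O(1)}$. For large $d$, with probability at least $1/2$, least squares on some $1200d$ of them returns $\widehat\theta$ with $\|\widehat\theta-\theta^\star\|\le3/N$.

Call a sample of size $n$ *regular* if $|z_{i1}|\le\log n$ for all $i$ and $|\langle z_i,z_{i'}\rangle|\le\sqrt d\log n$ for all $i\ne i'$. When $d\le n\le d^{O(1)}$, Gaussian tails and a union bound show that this holds with probability $1-o(1)$.

**Lemma 3 (Accurate subsets are balanced).** On a regular sample, let $\widehat\theta$ minimize $\sum_{i\in S}(y_i-\langle\theta,z_i\rangle)^2+\nu\|\theta\|^2$, where $\nu\ge0$. Then
$$\nu|\widehat\theta_1|\le|S|\log n,\qquad\Big\|\sum_{i\in S}r_iz_i^\perp\Big\|\le\big(4d+|S|\sqrt d\log n+\nu\big)\,\|\widehat\theta-\theta^\star\| .$$

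**Lemma 4 (Balancing is hard).** Fix $\eta,\delta>0$, and let $n\le d^{O(1)}$ and $s$ be efficiently computable from $d$. Under Assum. 3, no polynomial-time algorithm, given $n$ examples from the basic model, finds a nonempty $S$ with
$$\Big\|\sum_{i\in S}r_iz_i^\perp\Big\|\le d^{1/2-\eta}$$
with probability $\delta$ for all large $d$.

**Proof of Thm. 3.** For (a), split the sample into $R=\lceil\log_2n\rceil$ parts of size $N=\lfloor n/R\rfloor\ge d^{5/2}$. With probability at least $1-2^{-R}$, Lem. 2 succeeds on some part. The resulting MSE is at most $9/N^2\le1/n$.

For (b), we have $s=1/(4\sqrt d)$. Suppose the sample is regular and the MSE is at most $m^{-2-\varepsilon}$. Then
$$\|\widehat\theta-\theta^\star\|\le\sqrt2\,m^{-1}d^{-\varepsilon/2}\le s/2 .$$
Thus $S\ne\emptyset$ and $\widehat\theta_1\ge s/2$. The first bound of Lem. 3 gives $\nu\le8m\sqrt d\log n$. The second then gives
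$$\Big\|\sum_{i\in S}r_iz_i^\perp\Big\|\le13\sqrt2\,d^{1/2-\varepsilon/2}\log n\le d^{1/2-\varepsilon/3}$$
for large $d$. A successful selector would contradict Lem. 4. ∎

**Proof of Thm. 4.** Set
$$\tau=8\sqrt{n^{-1/(1+\alpha)}\log n},\qquad d=\lceil n^{\varepsilon/3}\rceil,\qquad B=\lfloor\tau^{-\alpha}/d\rfloor .$$
For large $n$ we have $1\le B\le n^{1/4}$. A covariate is a pair $(j,z)$, where $z\sim\mathbb G_d$ and the block index $j\in\{0,\dots,B\}$ is drawn independently with probability $\pi_j$. The kernel is $c_j\mathbf 1\{j=j'\}\langle z,z'\rangle$, with
$$\pi_0=\tfrac12,\quad c_0=4\tau^2,\qquad\pi_j=\tfrac1{2B},\quad c_j=\tau B\quad(j\ge1).$$
For large $n$, $k(x,x)\le4dc_j\le1/4$. On block $j$, the operator $\Sigma$ is the scalar $\mu_j=\varsigma\pi_jc_j\le\tau$. Hence
$$\langle k_x,\Sigma_t^{-1}k_x\rangle\le\frac{4d}{\varsigma\pi_j}\cdot\frac{\mu_j}{\mu_j+t}\le16dB(\tau/t)^\alpha\le16t^{-\alpha}.$$

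Functions in $\mathcal H$ have the form $\langle\theta_j,z\rangle$, with squared norm $\sum_j\|\theta_j\|^2/c_j$. So each block is a basic model. The estimator (1) fits block $j$ separately, on its selected examples $S_j$, with $\nu_j=\Lambda/c_j$. Its MSE is $\varsigma\sum_j\pi_j\|\widehat\theta_j-\theta_j^\star\|^2$.

For (a), every block contains at least $n/(4B)$ examples with probability $1-o(1)$. Split each block into $R=\lceil\log_2n\rceil$ parts of size $N=\lfloor n/(4BR)\rfloor\ge n^{0.7}\ge d^{5/2}$. With probability at least $1-(B+1)2^{-R}$, Lem. 2 succeeds on some part of every block. This uses $1200(B+1)d=O(\tau^{-\alpha})$ points and gives MSE at most $9/N^2\le1/n$.

For (b), take $\theta_j^\star=\tau\mathbf e_1$ for all $j$, so that $\|f^\star\|_k^2=\frac14+\tau\le1$. Let $m=n^{1/2-\varepsilon}$. Suppose the sample is regular and the MSE is at most $n^{-1/(1+\alpha)}\log n=\tau^2/64$. Then
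$$\|\widehat\theta_0-\theta_0^\star\|^2\le\frac{\tau^2}{16},\qquad\frac1B\sum_{j\ge1}\|\widehat\theta_j-\theta_j^\star\|^2\le\frac{\tau^2}{16}.$$
Lem. 3 on block $0$ gives $\Lambda\le8m\tau\log n$. Hence $\nu_j\le8m\log n/B$ for $j\ge1$.

By Markov's inequality, at least a quarter of the blocks $j\ge1$ have both $\|\widehat\theta_j-\theta_j^\star\|\le\tau/2$ and $|S_j|\le2m/B$. For these blocks $S_j\ne\emptyset$, and Lem. 3 gives
$$\Big\|\sum_{i\in S_j}r_iz_i^\perp\Big\|\le2d\tau+(\sqrt d+4)\frac{m\tau}B\log n=o(1).$$
Here we used $d\tau\to0$ and $m\tau/B\le2md\tau^{1+\alpha}=O(d^{-2}\log n)$.

Now suppose we are given examples from the basic model with $s=\tau$. Simulate a sample of the block problem, using the given examples for a uniformly random block $J\ge1$ and generating the rest. Run the selector and return $S_J$. The index $J$ is independent of the simulated sample. So a selector that succeeds with probability $\delta$ solves the problem of Lem. 4, with $\eta=1/4$, with probability $\delta/4-o(1)$. Every large $d$ arises from some $n$, so this is a contradiction. ∎

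### D.1 Proof of Lem. 2: Small subsets exist

We work in the Gaussian version and use the second moment method for random subset sums, as in [21, 22]. Let $Q=400d$.

**Step I: A base set.** Let $S_0$ be the first $Q$ examples. The standard bound on the least singular value of a Gaussian matrix gives $\sum_{S_0}z_iz_i^\top\succeq\frac Q2I_d$ with probability $1-o(1)$.

Write $\sum_{S_0}r_iz_i=(a_0,t_0)\in\mathbb R\times\mathbb R^{d-1}$. Since $\mathbb E[r\mid z]=0$ and $\mathbb E[r^2\mid z]\le1$, with probability at least $0.9-o(1)$ we have
$$|a_0|\le Q/8,\qquad\|t_0\|^2\le10Qd .$$
Condition on such a base set.

**Step II: The first coordinate.** When $y=1$ and $|z_1|\le1$, the variable $rz_1$ equals $z_1-sz_1^2$. This function has derivative in $[\frac12,\frac32]$, and its range contains $[-\frac34,\frac34]$. Also $\Pr(y=1\mid z)\ge\frac14$. So $rz_1$ has density at least $1/25$ on $[-\frac34,\frac34]$.

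For $u=1,\dots,N$ consider the two intervals
$$-\frac{a_0}{2Q}\pm\frac1{2N}(u-1,u].$$
These $2N$ intervals are disjoint and lie in $[-\frac34,\frac34]$. Call $u$ *full* if each of its two intervals contains $r_iz_{i1}$ for some $i\notin S_0$. Each $u$ is full with probability bounded below by an absolute constant. Changing one example changes the number of full indices by at most one. By McDiarmid's inequality, at least $cN$ indices are full with probability $1-o(1)$, for an absolute $c>0$.

For each full index, choose one example from each of its two intervals, without looking at $z^\perp$. The values of $rz_1$ in such a pair sum to within $1/(2N)$ of $-a_0/Q$. Arrange these disjoint pairs into $Q$ groups of $K=\lfloor cN/Q\rfloor$ pairs. A *transversal* takes one pair from each group. For every transversal, its union with $S_0$ has $|\sum r_iz_{i1}|\le Q/(2N)$.

**Step III: The other coordinates.** Condition also on all the $(z_{i1},y_i)$. The sums of $r_iz_i^\perp$ over the individual pairs are independent centered spherical Gaussians, with coordinate variances in $[\frac12,\frac92]$. The sum over a transversal $U$ is therefore $\sqrt{V_U}\,G_U$, where $G_U$ is standard Gaussian and $V_U\in[Q/2,9Q/2]$.

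Let $E_U$ be the event $\|\sqrt{V_U}\,G_U+t_0\|\le Q/N$. It requires $G_U$ to lie in a ball of radius at least $\sqrt d/N$, all of whose points have norm at most $5\sqrt d$. That ball contains a cube of side $1/N$, so
$$\Pr(E_U)\ge(2\pi)^{-d/2}e^{-25d/2}N^{-d}\ge N^{-2d}.$$

Let $Z=K^{-Q}\sum_U\mathbf 1_{E_U}/\Pr(E_U)$, so that $\mathbb EZ=1$. Then $\mathbb EZ^2$ is the average of
$$\mathcal R(U,U')=\frac{\Pr(E_U\cap E_{U'})}{\Pr(E_U)\Pr(E_{U'})}$$
over independent uniform transversals $U,U'$. They share $j\sim\mathrm{Bin}(Q,1/K)$ pairs. The coordinatewise correlation $\varrho$ of $G_U$ and $G_{U'}$ lies in $[0,9j/Q]$.

If $j\le Q/18$, then $\varrho\le\frac12$. At points of norm at most $5\sqrt d$, the joint density divided by the product of the marginals is at most
$$(1-\varrho^2)^{-d/2}\exp\Big(\frac{25\varrho d}{1-\varrho^2}\Big)\le e^{34\varrho d}\le e^j .$$
So $\mathcal R\le e^j$ in this case. In every case $\mathcal R\le N^{2d}$. Therefore
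$$\mathbb EZ^2\le\mathbb Ee^j+N^{2d}\Pr(j>Q/18)\le e^{2Q/K}+N^{2d}\,2^QK^{-Q/18}.$$
Since $N\ge d^{5/2}$, we have $Q/K\to0$, and $K\ge2^{18}\sqrt N$ for large $d$. The last term is then at most $N^{2d-Q/36}=o(1)$. Hence $\Pr(Z>0)\ge1/\mathbb EZ^2=1-o(1)$.

On this event, the union $S$ of $S_0$ and a suitable transversal has $3Q=1200d$ points and satisfies $\|\sum_Sr_iz_i\|\le3Q/(2N)$. In the basic model, it follows that
$$\|\widehat\theta-\theta^\star\|=\Big\|\Big(\sum_{i\in S}z_iz_i^\top\Big)^{-1}\sum_{i\in S}r_iz_i\Big\|\le\frac3N .\qquad∎$$

### D.2 Proof of Lem. 3: Accurate subsets are balanced

The normal equations read
$$\nu\widehat\theta=\sum_{i\in S}(y_i-\langle\widehat\theta,z_i\rangle)z_i .$$
Comparison with $\theta=0$ gives $\sum_S(y_i-\langle\widehat\theta,z_i\rangle)^2\le|S|$. Cauchy–Schwarz in the first coordinate proves the first bound.

Let $\Delta=\widehat\theta-\theta^\star$. The remaining coordinates of the normal equations give
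$$\sum_{i\in S}r_iz_i^\perp=\Big[\Big(\sum_{i\in S}z_iz_i^\top+\nu I_d\Big)\Delta\Big]^\perp .$$
By Gershgorin's theorem applied to the Gram matrix, $\|\sum_Sz_iz_i^\top\|\le4d+|S|\sqrt d\log n$. This proves the second bound. ∎

### D.3 Proof of Lem. 4: Balancing is hard

The final test below is that of [9, Sec. 1.1.3] and [10]. The resampling step adapts it to unequal residuals.

We may assume $\eta\le1/2$ and work in the Gaussian version. Given a CLWE instance of large dimension $\ell$, choose $d$ with $\lfloor d^{\eta/3}\rfloor=\ell$. Then $d$ and $n$ are polynomial in $\ell$. Choose a uniformly random set $J\subset\{2,\dots,d\}$ of size $\ell$. For each $i\le n$, generate $y_i$ and all coordinates of $z_i$ outside $J$. This determines $r_i$.

**Step I: Matching the variances.** Put $\sigma_i^2=4\ell r_i^2\in[\ell,9\ell]$ and $t_i=\lceil\sigma_i^2\rceil$. Add $t_i$ fresh input samples to obtain a pair $(\xi_i,\omega_i)$ with $\xi_i\sim\mathcal N(0,t_iI_\ell)$. Accept this pair with probability
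$$\exp\big(-\tfrac12\|\xi_i\|^2(\sigma_i^{-2}-t_i^{-1})\big),$$
and otherwise try again.

An accepted $\xi_i$ has law $\mathcal N(0,\sigma_i^2I_\ell)$. Each attempt succeeds with probability
$$(\sigma_i^2/t_i)^{\ell/2}\ge(1+1/\ell)^{-\ell/2}>\tfrac12 .$$
Stopping after $\ell$ attempts per example therefore changes the experiment with probability at most $n2^{-\ell}=o(1)$, and we analyze it without this cap.

Fill the coordinates of $z_i$ in $J$ with $\xi_i/(2\sqrt\ell\,r_i)$. The resulting examples have the law of the Gaussian version and are independent of $J$.

**Step II: The test.** Run the supposed algorithm to obtain $S$. Declare CLWE if $S\ne\emptyset$ and $\sum_{i\in S}\omega_i$ lies within $\ell^{-1/2}$ of an integer.

Under the null, the $\omega_i$ are independent uniform variables that are independent of $S$. The test then declares CLWE with probability at most $2\ell^{-1/2}$.

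Under CLWE, let $G=\sum_{i\in S}r_iz_i^\perp$, and let $G_J$ be its restriction to $J$. Then
$$\sum_{i\in S}\omega_i=2\gamma\sqrt\ell\,\langle w,G_J\rangle+\sum_{i\in S}e_i\pmod1,\qquad e_i\sim\mathcal N(0,t_i\beta^2).$$
The set $J$ is independent of the examples and of $S$. Whenever the algorithm succeeds, averaging over $J$ gives
$$\mathbb E\|G_J\|^2=\frac{\ell}{d-1}\|G\|^2\le2\ell d^{-2\eta}\le2\ell^{-5}.$$
Since $\gamma\le\ell$, the first term has conditional expected magnitude $O(1/\ell)$. Also $\mathbb E\sum_{i\le n}|e_i|\le3n\sqrt\ell\,\beta\le1/\ell$ when the constant $c$ in Assum. 3 is large enough.

By Markov's inequality, the test declares CLWE with probability at least $\delta-o(1)$. Its advantage is therefore $\delta-o(1)$, contradicting Assum. 3. ∎
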